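# The distortion needed to approximate properly nondominated points by supported points

Claude

*Autonomous unpublished manuscript*

**Abstract**

After an exponential transformation of the objectives, weighted sums approximate all properly nondominated points with trade-off bound $K$ within a tolerance $\varepsilon$. The distortion of this transformation, the ratio of its largest to its smallest slope, is exponential in $1/\varepsilon$. We ask whether a component-wise transformation tailored to the problem can do better, for closed image sets in the unit cube. For two objectives and $\varepsilon\leqq 1/2$, the least distortion needed in the worst case is exactly $K$. For $m\geqq4$ objectives and $K>1$, and for $m=3$ and $K>2$, it is $\exp((\lambda+o(1))/\varepsilon)$ as $\varepsilon\searrow0$, where $\lambda>0$ solves $\exp(\lambda/K)+(m-1)\exp(-\lambda)=m$. The exponential transformation attains this rate without any information on the problem. Exponential growth in $1/\varepsilon$, with an unspecified constant, already occurs for a fixed union of two polygons in $\mathbb R^3$.

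**Keywords:** multiobjective optimization, supportedness, image space transformation, trade-off bound, distortion

## 1 Introduction

In a nonconvex multiobjective optimization problem, weighted sums of the objectives usually reach only some of the nondominated points, the supported ones. Applying a strictly increasing function to each objective does not change the efficient set, but it may make more points supported. This suggests transforming the problem first and using weighted sums afterwards.

The standard choices are powers and exponentials. Gearhart ([2]) proved that large powers allow the approximation of efficient points. Under smoothness assumptions on the nondominated set, exact attainment was shown by Li ([7]) for powers and by Li and Biswal ([8]) for exponentials. Bounds on the power for discrete problems are given in [1], and multiplicative approximation guarantees for general scalarizations in [5]. Neussel and Stein ([10]) study general component-wise transformations and, under a differentiability assumption, characterize those that preserve supportedness.

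Our starting point is their subsequent paper [9]. Suppose that there are $m$ objectives, normalized to the unit interval. By [9, Prop. 4.3], the transformation $y_i\mapsto\exp(py_i)$ with $p>K\log(m)/\varepsilon$ places a supported point within distance $\varepsilon$ of each properly nondominated point with trade-off bound $K$. The slopes of this transformation differ by the factor $\exp(p)>m^{K/\varepsilon}$, which we call its distortion. In [9], the resulting overflows are handled with the log-sum-exp trick.

The exponential transformation is the same for all problems, so one may suspect that most of its distortion is wasted. A tailored transformation could be strongly convex only where this is needed, and could return to small slopes in between. How much distortion is necessary if the transformation may be chosen with full knowledge of the image set, and need be neither smooth nor convex? To our knowledge, this question has not been considered.

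Let $D_m(K,\varepsilon)$ be the necessary distortion in the worst case over closed image sets in $[0,1]^m$. We show that $D_2(K,\varepsilon)=K$ for $K\geqq1$ and $\varepsilon\leqq1/2$, so that tailoring removes the dependence on $\varepsilon$. In contrast, our main result states that
$$\lim_{\varepsilon\searrow0}\varepsilon\log D_m(K,\varepsilon)=\lambda(m,K)\qquad\text{if } m\geqq4,\ K>1,\ \text{ or } m=3,\ K>2,$$
where $\lambda(m,K)$ is the positive solution of $\exp(\lambda/K)+(m-1)\exp(-\lambda)=m$. The number $\lambda(m,K)/\varepsilon$ is also the exact threshold for the parameter $p$ of the exponential transformation, and it is smaller than the bound from [9]. In these cases, complete knowledge of the problem does not even improve the constant in the worst-case exponent.

A qualitative difference between two and three objectives is known from ordinal bargaining theory. Pareto curves can be straightened by component-wise transformations, while Pareto surfaces in general cannot (Shapley [11], Sprumont [12]). Our biobjective result is a quantitative version of this straightening.

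Sect. 2 introduces the distortion. Sect. 3 gives the upper bound and settles the biobjective case, and Sect. 4 proves the matching lower bound. Sect. 5 treats small trade-off bounds and problems that do not depend on $\varepsilon$. Sect. 6 concludes.

## 2 Notation and preliminaries

We write $[m]=\{1,\dots,m\}$, and $\max d=\max_{i\in[m]}d_i$ for $d\in\mathbb R^m$. The nonnegative and the positive orthant are denoted by $\mathbb R^m_\geqq$ and $\mathbb R^m_>$, and $\mathbb R^m_\geq=\mathbb R^m_\geqq\setminus\{0\}$.

### 2.1 Solution concepts

We consider the problem of minimizing $f:X\to\mathbb R^m$ with $m\geqq2$. All results concern only the image set $Y=f(X)$. Throughout, $K\geqq1$ and $\varepsilon>0$.

**Definition 2.1.** A point $\bar y\in Y$ is *$K$-properly nondominated*, written $\bar y\in\mathrm{PNd}(Y,K)$, if
$$\max(\bar y-y)\leqq K\max(y-\bar y)\qquad\text{for all }y\in Y.\tag{2.1}$$

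This is Geoffrion's notion ([3]) with a fixed trade-off bound, as in [9, Def. 2.5].

### 2.2 Distortion of image space transformations

A *component-wise monotone transformation* (CMT) on a box is a map $\Phi(y)=(\varphi_1(y_1),\dots,\varphi_m(y_m))^\top$ with continuous, strictly increasing $\varphi_k$. For a subset $Y$ of the box, $\mathrm{Supp}(Y,\Phi)$ is the set of points that minimize $w^\top\Phi$ over $Y$ for some $w\in\mathbb R^m_\geq$.

**Definition 2.2.** The *distortion* of $\varphi_k$ is the supremum of its difference quotients divided by their infimum. The distortion $\operatorname{dis}\Phi\in[1,\infty]$ is the largest distortion of a component.

Multiplying the components by positive constants does not change the distortion. On $[0,1]$, the function $\exp(py)$ has distortion $\exp(p)$, and $y^p$ has infinite distortion for $p>1$.

**Definition 2.3.** Let $\emptyset\neq Y\subseteq[0,1]^m$ be closed. A CMT $\Phi$ on $[0,1]^m$ is *admissible* for $(Y,K,\varepsilon)$ if for each $\bar y\in\mathrm{PNd}(Y,K)$ there is some $y\in\mathrm{Supp}(Y,\Phi)$ with $\|y-\bar y\|_\infty<\varepsilon$. We put
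$$D(Y,K,\varepsilon)=\inf\{\operatorname{dis}\Phi\mid\Phi\text{ admissible}\},\qquad D_m(K,\varepsilon)=\sup_Y D(Y,K,\varepsilon).$$

Admissibility only asks for one nearby minimal point. Our lower bounds therefore also hold if all minimal points are required to be near $\bar y$.

If $\operatorname{dis}\Phi\leqq\Delta$, the increments of $\varphi_k$ over two intervals of equal length differ by a factor of at most $\Delta$. Shifting one step at a time gives the following rule.

**Remark 2.4.** Fix $j>0$ and sum $\log(\varphi_k(s+j)-\varphi_k(s))$ over a range of consecutive integers $s$. Shifting this range by an integer $t$, within the domain of $\varphi_k$, changes the sum by at most $|t|\log\Delta$.

## 3 Upper bounds and the biobjective case

Let $(m,K)\neq(2,1)$. The function $t\mapsto\exp(t/K)+(m-1)\exp(-t)-m$ is strictly convex, vanishes at $0$ with negative derivative, and tends to infinity. It thus has a unique positive zero $\lambda(m,K)$. This zero is simple, depends continuously on $K$, and is smaller than $K\log m$.

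The next result refines the proof of [9, Prop. 4.3] by keeping the $m-1$ terms that are dropped there.

**Proposition 3.1.** *Let $(m,K)\neq(2,1)$ and $p>\lambda(m,K)/\varepsilon$. Let $Y\subseteq[0,1]^m$ be closed and $\bar y\in\mathrm{PNd}(Y,K)$. Then every minimal point $y$ of $\sum_i\exp(p(y_i-\bar y_i))$ over $Y$ satisfies $\|y-\bar y\|_\infty<\varepsilon$. In particular,*
$$D_m(K,\varepsilon)\leqq\exp(\lambda(m,K)/\varepsilon).$$

*Proof.* Minimal points exist by compactness. Let $y\in Y$ with $t=\|y-\bar y\|_\infty\geqq\varepsilon$. By (2.1), some entry of $y-\bar y$ is at least $t/K$, and all others are at least $-t$. The objective value at $y$ is therefore at least $\exp(pt/K)+(m-1)\exp(-pt)>m$, while the value at $\bar y$ is $m$. $\square$

Our worst-case examples are built from one small configuration. Given $a\geqq b>0$, the *star* with center $z\in\mathbb R^m$ consists of $z$ and the points $z^1,\dots,z^m$ with
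$$z^k_k=z_k+b,\qquad z^k_l=z_l-a\quad(l\neq k).$$
For a CMT $\Phi$ we define
$$\rho_k(s)=\log\frac{\varphi_k(s+b)-\varphi_k(s)}{\varphi_k(s)-\varphi_k(s-a)}.\tag{3.1}$$

**Lemma 3.2.** *Let $Y$ contain the star with center $z$, and let $z\in\mathrm{Supp}(Y,\Phi)$. Then the numbers $\rho_k=\rho_k(z_k)$ satisfy*

*(a) $\rho_k+\rho_l\geqq0$ for $k\neq l$,*

*(b) $\sum_k\rho_k\geqq m\log(m-1)$,*

*(c) $\sum_k|\rho_k|\leqq3\sum_k\rho_k$ if $m\geqq3$.*

*Proof.* Let $A_k$ and $B_k$ be the numerator and the denominator in (3.1) at $s=z_k$, and put $\beta_k=B_k/(A_k+B_k)$. Let $w$ be a weight vector supporting $z$, and let $W=\sum_lw_lB_l>0$. Comparing $z$ with $z^k$ gives $w_k(A_k+B_k)\geqq W$, that is, $w_kB_k\geqq\beta_kW$. Summation yields $\sum_k\beta_k\leqq1$, and hence
$$\exp(\rho_k)=\frac{1-\beta_k}{\beta_k}\geqq\frac{1}{\beta_k}\sum_{l\neq k}\beta_l .$$
This implies (a). Applying the inequality of arithmetic and geometric means to the last sum and multiplying over $k$ gives (b).

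Part (c) is clear if no $\rho_k$ is negative. If $\rho_k<0$, then all other $\rho_l$ are at least $|\rho_k|$ by (a). Thus $\sum_l\rho_l\geqq|\rho_k|$, and (c) follows from $\sum_l|\rho_l|=\sum_l\rho_l+2|\rho_k|$. $\square$

**Example 3.3.** Let $\varepsilon\leqq1/2$ and let $Y\subseteq[0,1]^m$ be the star with center $z=(\varepsilon,\dots,\varepsilon)$, $a=\varepsilon$, and $b=\varepsilon/K$. Then $z\in\mathrm{PNd}(Y,K)$, and the other points have distance $\varepsilon$ from $z$. Every admissible CMT must therefore make $z$ itself supported.

For $(m,K)\neq(2,1)$ and $\varphi_k(y)=\exp(py)$ with $p>0$, Lem. 3.2(b) reads $\exp(p\varepsilon/K)+(m-1)\exp(-p\varepsilon)\geqq m$. This means $p\geqq\lambda(m,K)/\varepsilon$, so the threshold in Prop. 3.1 is exact.

**Theorem 3.4.** *For every $Y\subseteq[0,1]^2$ and $K\geqq1$, there is a CMT with $\operatorname{dis}\Phi\leqq K$ and $\mathrm{PNd}(Y,K)\subseteq\mathrm{Supp}(Y,\Phi)$. For $\varepsilon\leqq1/2$, it holds that $D_2(K,\varepsilon)=K$.*

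*Proof.* We may assume that $P=\mathrm{PNd}(Y,K)$ is nonempty. With $\kappa(t)=\min\{-Kt,-t/K\}$, condition (2.1) gives $y_2\geqq\bar y_2+\kappa(y_1-\bar y_1)$ for all $y\in Y$ and $\bar y\in P$. The function
$$\psi(s)=\sup_{\bar y\in P}\big(\bar y_2+\kappa(s-\bar y_1)\big)$$
thus satisfies $y_2\geqq\psi(y_1)$ on $Y$, with equality on $P$. Its difference quotients lie in $[-K,-1/K]$. Hence it is a bijection of $\mathbb R$, and the difference quotients of $\psi^{-1}$ lie in the same interval.

Put $\varphi_1(s)=s-\psi(s)$ and $\varphi_2(s)=s-\psi^{-1}(s)$. Their difference quotients lie in $[1+1/K,1+K]$, so $\operatorname{dis}\Phi\leqq K$. Since $\varphi_1(s)+\varphi_2(\psi(s))=0$, the sum $\varphi_1(y_1)+\varphi_2(y_2)$ is nonnegative on $Y$ and vanishes on $P$. This proves the first assertion.

For the star from Ex. 3.3, we have $\exp(\rho_k)\leqq\operatorname{dis}\Phi/K$. By Lem. 3.2(a), every admissible CMT has $\operatorname{dis}\Phi\geqq K$. $\square$

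## 4 Optimality of the exponential transformation

A supported star center forces the slopes of $\Phi$ to grow near its coordinates. We want to add up this growth along the whole unit interval. There are two obstacles. A nonconvex CMT may give the growth back in a sudden drop, and it may oscillate so that the stars only meet favorable positions.

We divide each axis into cells. Lem. 4.1 bounds the growth across a cell in terms of its least favorable position, and Lem. 4.2 evaluates this bound for a star that meets such positions in all coordinates. Lem. 4.5 provides a set that contains enough of these stars for every CMT. Th. 4.6 then excludes large drops and sums over the cells. The proofs of Lem. 4.1, 4.2, and 4.5 are given in App. A.

Throughout this section, $m\geqq3$, and $a\geqq b\geqq1$ are integers with $a\leqq Kb$. We use coordinates in which the tolerance equals $a$.

### 4.1 Local growth

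Define
$$g(x)=\log\sum_{j=0}^{b-1}\exp(jx)-\log\sum_{j=-a}^{-1}\exp(jx).$$
For $x\neq0$, this equals $\log\frac{\exp(bx)-1}{1-\exp(-ax)}$, the value of (3.1) for an exponential function with rate $x$. Since $1\leqq g'\leqq2a$, the function $g$ is an increasing bijection of $\mathbb R$. The solution of $g(x)=\log(m-1)$ is
$$x^*=\lambda(m,a/b)/a.$$
For an integer cell length $L\geqq18a^2$, we define the increasing function
$$G(x)=Lx-3a|x|-\log a.$$
We also put $M_k(s)=\varphi_k(s+b-1)-\varphi_k(s-a)$.

**Lemma 4.1.** *If $\rho_k(s)\geqq g(x)$ for $s=s_0,\dots,s_0+L-1$, then*
$$\log M_k(s_0+L)-\log M_k(s_0)\geqq G(x).$$

**Lemma 4.2.** *Let $\rho_1,\dots,\rho_m$ satisfy (b) and (c) of Lem. 3.2. With $C_0=9a\log(m-1)+(3a+1)\log a$, it holds that*
$$\sum_{k=1}^mG(g^{-1}(\rho_k))\geqq m(Lx^*-C_0).$$

### 4.2 Global growth

**Definition 4.3.** A finite set $Z\subseteq\mathbb Z^m$ is *well spaced* if all distinct $z,z'\in Z$ satisfy
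$$\max(z'-z)\geqq2a\quad\text{and}\quad\max(z-z')+a\leqq K(\max(z'-z)-a).$$

**Lemma 4.4.** *Let $Z\neq\emptyset$ be well spaced and contained in a cube of side length $\ell$, where $(\ell+2a)\varepsilon\leqq a$. Let $Y$ be the union of the stars with centers in $Z$. Then, on the cube enlarged by $a$ on each side, there is a CMT with $\operatorname{dis}\Phi\leqq2D_m(K,\varepsilon)$ and $Z\subseteq\mathrm{Supp}(Y,\Phi)$.*

*Proof.* Let $z\in Z$ and $y\in Y\setminus\{z\}$. If $y$ belongs to the star of $z$, then $\max(z-y)=a\leqq Kb=K\max(y-z)$. If it belongs to the star of $z'\neq z$, then
$$\max(z-y)\leqq\max(z-z')+a,\qquad\max(y-z)\geqq\max(z'-z)-a\geqq a.$$
In both cases, (2.1) holds and $\|y-z\|_\infty\geqq a$.

After a translation and multiplication by $\varepsilon/a$, the enlarged cube lies in $[0,1]^m$. Every admissible CMT for the rescaled set must then make all centers supported. Choose one with distortion at most $2D_m(K,\varepsilon)$ and undo the rescaling. $\square$

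Put $K_3=2$, and $K_m=1$ for $m\geqq4$. For $i=0,\dots,n-1$, we call $I_i=\{iL,\dots,iL+L-1\}$ the $i$-th *cell*, and we let $S=\{0,\dots,nL-1\}$.

**Lemma 4.5.** *Let $K>K_m$. There is a constant $C=C(m,K)$ with the following property. For all $a$ and $L$ as above, all $\eta\in(0,1/8]$, and all sufficiently large odd $n$, there exist a well spaced set $Z\subseteq S^m$ and a probability measure $\omega$ on $Z$ such that:*

*(a) $\omega(z)\leqq C/n^2$ for all $z$, and for each $k$ there is some $l\neq k$ such that $z\mapsto(z_k,z_l)$ is injective on $Z$.*

*(b) $|nL\,\omega\{z\mid z_k=s\}-1|\leqq\eta$ for all $k\in[m]$ and $s\in S$.*

*(c) For every choice of positions $s_k(i)\in I_i$, the set*
$$H=\{z\in Z\mid z_k\in\{s_k(0),\dots,s_k(n-1)\}\text{ for all }k\in[m]\}$$
*satisfies*
$$\sum_{i=0}^{n-1}\Big|L^m\omega\{z\in H\mid z_k=s_k(i)\}-\frac1n\Big|\leqq\eta,\qquad k\in[m].$$

**Theorem 4.6.** *Let $m\geqq4$ and $K>1$, or let $m=3$ and $K>2$. Then*
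$$\lim_{\varepsilon\searrow0}\varepsilon\log D_m(K,\varepsilon)=\lambda(m,K).$$

*Proof.* By Prop. 3.1, only the lower bound remains to be shown. Fix $a$ and $b$, then an integer $L\geqq18a^2$ with $T:=Lx^*-C_0>0$, and then $\eta\in(0,1/8]$. For small $\varepsilon$, let $n$ be the largest odd integer with $(nL+2a)\varepsilon\leqq a$. Take $Z$ and $\omega$ from Lem. 4.5 and $\Phi$ from Lem. 4.4, and put $\Delta=2D_m(K,\varepsilon)$. Lem. 3.2 applies at every $z\in Z$.

We will show that
$$\frac{\log\Delta}{n}\geqq(1-\eta)T-\eta R'\tag{4.1}$$
with a constant $R'\geqq0$ that depends on neither $n$ nor $\eta$. We may assume $\log\Delta\leqq nLx^*$, since (4.1) is obvious otherwise.

*Step 1: the $\rho_k$ are bounded on average.* The denominator in (3.1) is at least $\varphi_k(s)-\varphi_k(s-b)$. Rem. 2.4 thus yields
$$\sum_{s\in S}\rho_k(s)\leqq b\log\Delta.\tag{4.2}$$
Let $\Lambda=(nL)^{-1}\sum_k\sum_{s\in S}|\rho_k(s)|$. We integrate Lem. 3.2(c) with respect to $\omega$ and use Lem. 4.5(b) and (4.2). This gives
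$$(1-\eta)\Lambda\leqq3\Big(\frac{mb\log\Delta}{nL}+\eta\Lambda\Big),$$
and hence $\Lambda\leqq6mbx^*$.

*Step 2: there are no large drops.* Suppose that $\rho_k(s)<0$ for some $s\in S$, and choose $l$ as in Lem. 4.5(a). By Lem. 3.2(a), every $z\in Z$ with $z_k=s$ satisfies $|\rho_k(s)|\leqq\rho_l(z_l)$. The entries $z_l$ of these centers are pairwise distinct. Therefore,
$$\frac{|\rho_k(s)|}{2nL}\leqq\sum_{z:\,z_k=s}\omega(z)\rho_l(z_l)\leqq\frac{C}{n^2}\,nL\Lambda .$$
It follows that $\rho_k(s)\geqq-12CL^2mbx^*$ for all $k$ and all $s\in S$.

Now let $s_k(i)$ minimize $\rho_k$ over $I_i$, and put
$$F_k(i)=\log M_k((i+1)L)-\log M_k(iL).$$
Lem. 4.1 and telescoping give, respectively,
$$F_k(i)\geqq G\big(g^{-1}(\rho_k(s_k(i)))\big),\qquad\sum_{i=0}^{n-1}F_k(i)\leqq\log\Delta.\tag{4.3}$$
Since $G\circ g^{-1}$ is increasing, we obtain $F_k(i)\geqq-R$ with a constant $R\geqq0$ that depends only on $m,K,a,b,L$.

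*Step 3: summation over the cells.* Let $H$ be the set from Lem. 4.5(c) for these positions. If $z\in H$ has the entries $z_k=s_k(i_k)$, then (4.3) and Lem. 4.2 imply
$$\sum_kF_k(i_k)\geqq mT.\tag{4.4}$$
Put $R'=mT+(m-1)R$ and $\widetilde F_k=\min\{F_k,R'\}$, so that $|\widetilde F_k|\leqq R'$. Inequality (4.4) remains true for the $\widetilde F_k$, because one truncated term already makes the sum at least $R'-(m-1)R=mT$.

We multiply the truncated inequality by $L^m\omega(z)$ and sum over $z\in H$. Lem. 4.5(c), which also gives $L^m\omega(H)\geqq1-\eta$, leads to
$$(1-\eta)mT\leqq\sum_{k=1}^m\Big(\frac1n\sum_{i=0}^{n-1}\widetilde F_k(i)+\eta R'\Big)\leqq m\Big(\frac{\log\Delta}{n}+\eta R'\Big).$$
This is (4.1).

Since $n\varepsilon\to a/L$, letting first $\varepsilon\searrow0$ and then $\eta\searrow0$ yields
$$\liminf_{\varepsilon\searrow0}\varepsilon\log D_m(K,\varepsilon)\geqq\frac{aT}{L}=\lambda(m,a/b)-\frac{aC_0}{L}.$$
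The assertion follows as $L\to\infty$ and then $a/b\to K$. $\square$

## 5 Role of the assumptions

Th. 4.6 excludes three objectives with $K\leqq2$, and its lower bound uses finite sets that change with $\varepsilon$. We show that exponential growth persists for $1<K\leqq2$, and also for fixed problems. We do not determine the constant in either case.

### 5.1 Small trade-off bounds

**Proposition 5.1.** *For every $K>1$, it holds that $\liminf_{\varepsilon\searrow0}\varepsilon\log D_3(K,\varepsilon)>0$.*

*Proof.* Let $a=b=1$, and choose an integer $Q\geqq3$ with $1+2/Q\leqq K(1-2/Q)$. Let $Z$ consist of the points
$$(i,j,l)+tQ(1,1,-1)+lnQ^2(1,-1,0)+jnQ^4(1,0,-1)+inQ^6(0,1,-1)$$
with $i,j,l\in\{0,\dots,Q-1\}$ and $t\in\{0,\dots,n-1\}$.

For two different index tuples, consider the last summand in which the corresponding points $z,z'$ differ. Its contribution to $z-z'$ has largest entry $\tau$ and smallest entry $-\tau$ for some $\tau\geqq Q$. The preceding summands contribute at most $\tau/Q$ in the Chebyshev norm. Thus both $\max(z-z')$ and $\max(z'-z)$ lie in $[\tau(1-1/Q),\tau(1+1/Q)]$. Since $a\leqq\tau/Q$, the set $Z$ is well spaced.

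The set $Z$ has $nQ^3$ points and lies in a cube of side length $nQ^7$. Choose $n$ maximal with $(nQ^7+2)\varepsilon\leqq1$, take $\Phi$ from Lem. 4.4, and put $\Delta=2D_3(K,\varepsilon)$.

For fixed $(j,l)$, the first coordinate runs exactly once through $nQ$ consecutive integers. By Rem. 2.4, the sum of $\rho_1$ over this range is at most $\log\Delta$. The same holds for the second coordinate with $(i,l)$ fixed, and for the third with $(i,j)$ fixed. Summing Lem. 3.2(b) over $Z$ gives $3nQ^3\log2\leqq3Q^2\log\Delta$. The lower limit is therefore at least $Q^{-6}\log2$. $\square$

### 5.2 A fixed problem

The examples in [9, Sect. 3.3] have a reentrant corner that no power transformation makes supported. By Th. 3.4, a tailored CMT does so with finite distortion. This changes when the corner is extended to a crease along which both objectives increase.

**Theorem 5.2.** *Let $m\geqq3$, let $Y\subseteq[0,1]^m$ be closed, and put $U=Y+\mathbb R^m_\geqq$. Assume that some point $y^0$ has an open neighborhood $V\subseteq(0,1)^m$ with*
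$$U\cap V=\{y\in V\mid u^\top(y-y^0)\geqq0\ \text{ or }\ v^\top(y-y^0)\geqq0\},$$
*where $u,v\in\mathbb R^m_>$ and $u_1/u_2>v_1/v_2$. Assume further that $u^\top d=v^\top d=0$ for some $d$ with $d_1,d_2>0$. Then there is some $c>0$ such that, for all sufficiently large $K$ and all sufficiently small $\varepsilon$,*
$$\exp(c/\varepsilon)\leqq D(Y,K,\varepsilon)\leqq\exp(\lambda(m,K)/\varepsilon).$$

*Proof.* The upper bound is Prop. 3.1. Choose $\tau_0>0$ with $\Gamma=\{y^0+\tau d\mid0\leqq\tau\leqq\tau_0\}\subseteq V$.

If $\bar y\in\Gamma$ were dominated by some $y\in U$, the segment from $y$ to $\bar y$ would lie in $U$. This contradicts the description of $U\cap V$. Hence $\Gamma$ consists of nondominated points of $Y$. For $y\in Y\cap V$, one of $u^\top(y-\bar y)$ and $v^\top(y-\bar y)$ is nonnegative, which gives (2.1) with a bound depending only on $u$ and $v$. On the compact set $(Y\setminus V)\times\Gamma$, the function $\max(y-\bar y)$ has a positive lower bound. Thus $\Gamma\subseteq\mathrm{PNd}(Y,K)$ for all large $K$.

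Let $\Phi$ be admissible with finite distortion $\Delta$. Put
$$h=\frac{\varepsilon}{\min\{d_1,d_2\}},\qquad N=\lfloor\tau_0/h\rfloor-1,\qquad\xi_i(s)=\varphi_i(y^0_i+shd_i)\quad(i=1,2).$$
For $s\in[N]$, there is a supported point $y$ within distance $\varepsilon$ of $y^0+(s+1)hd$. It satisfies $\varphi_i(y_i)\geqq\xi_i(s)$ for $i=1,2$. By monotonicity, it minimizes some $w^\top\Phi$ over all of $U\cap[0,1]^m$. For small $\varepsilon$ it lies in $V$. There, any coordinate can be decreased at the expense of any other without leaving $U$, so $w\in\mathbb R^m_>$.

Let $y(j_1,j_2)$ arise from $y$ by replacing its $i$-th entry with $y_i^0+(s+j_i)hd_i$ for $i=1,2$. Then
$$u^\top(y(j_1,j_2)-y^0)\geqq h\sum_{i=1}^2u_id_i(j_i-1)-\varepsilon\sum_{i=3}^mu_i,$$
and likewise for $v$. Put $\alpha=u_1d_1/(u_2d_2)$ and $\beta=v_1d_1/(v_2d_2)<\alpha$. There is thus some $\theta>0$, independent of $\varepsilon$ and $s$, such that $y(j_1,j_2)$ lies in one of the two half-spaces whenever $\alpha j_1+j_2\geqq\theta$ or $\beta j_1+j_2\geqq\theta$.

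Fix positive integers $a,b$, unrelated to those of Sect. 4, with $\beta a+\theta\leqq b\leqq\alpha a-\theta-1$. For small $\varepsilon$, both $y(a,-b-1)$ and $y(-a,b)$ lie in $U\cap V$, and all values of $\xi_i$ used below are defined. Comparing these two points with $y$ gives
$$\begin{aligned}
w_1(\xi_1(s+a)-\xi_1(s))&\geqq w_2(\xi_2(s)-\xi_2(s-b-1)),\\
w_2(\xi_2(s+b)-\xi_2(s))&\geqq w_1(\xi_1(s)-\xi_1(s-a)).
\end{aligned}$$
Let $E_j(s)=\log(\xi_2(s)-\xi_2(s-j))$ and $P_j=\sum_{s=1}^NE_j(s)$. Multiplying the two inequalities eliminates the weights. We take logarithms, sum over $s$, and apply Rem. 2.4 to obtain
$$P_{b+1}-P_b\leqq(a+b)\log\Delta.\tag{5.1}$$
For $b\leqq j<2b$, monotonicity of $\xi_2$ gives
$$\begin{aligned}E_{j+1}(s)-E_j(s)&=\log\Big(1+\frac{\xi_2(s-j)-\xi_2(s-j-1)}{\xi_2(s)-\xi_2(s-j)}\Big)\\&\leqq E_{b+1}(s-j+b)-E_b(s-j+b).\end{aligned}$$
By Rem. 2.4 and (5.1), it follows that $P_{j+1}-P_j\leqq(a+3b)\log\Delta$. Hence
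$$P_{2b}-P_b\leqq b(a+3b)\log\Delta.$$
On the other hand, the inequality of arithmetic and geometric means yields $E_{2b}(s)\geqq\log2+\frac12(E_b(s)+E_b(s-b))$, so that
$$P_{2b}-P_b\geqq N\log2-\tfrac b2\log\Delta.$$
We conclude that $N\log2\leqq b(a+3b+1)\log\Delta$. Since $N\varepsilon$ has a positive limit, the assertion follows. $\square$

**Example 5.3.** Let
$$Y=\{y\in[0,1]^3\mid3y_1+y_2+2y_3=3\ \text{ or }\ y_1+3y_2+2y_3=3\}.$$
This union of two polygons is the image set of a mixed-integer linear problem with one binary variable. Th. 5.2 applies with $y^0=(\frac12,\frac12,\frac12)^\top$, $u=(3,1,2)^\top$, $v=(1,3,2)^\top$, and $d=(1,1,-2)^\top$. The points on the crease are $5$-properly nondominated, so the conclusion holds for every $K\geqq5$.

## 6 Conclusion

We have studied how much distortion a component-wise transformation needs before weighted sums approximate all $K$-properly nondominated points. For two objectives, distortion $K$ suffices even for exact attainment. For three or more objectives and $K>1$, the worst-case distortion is exponential in $1/\varepsilon$. If in addition $m\geqq4$ or $K>2$, the exponential transformation has the asymptotically optimal exponent among all CMTs, including those tailored to the problem. In this worst-case sense, the large range of values that motivates the log-sum-exp evaluation in [9] is inherent in weighted sums of separately transformed objectives.

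The constant in the exponent remains open for $m=3$ and $1<K\leqq2$, and for fixed problems such as Ex. 5.3. For $K=1$ and $m\geqq3$, we have not proved a lower bound that grows with $1/\varepsilon$.

## A Proofs of auxiliary results

**Proof of Lem. 4.1.** We sum against exponential weights, as in the classical treatment of the gambler's ruin problem. Let $s_0=0$ and put
$$r(t)=(\varphi_k(t+1)-\varphi_k(t))\exp(-xt).$$
Let $\pi^+$ and $\pi^-$ be the probability vectors on $\{0,\dots,b-1\}$ and $\{-a,\dots,-1\}$, respectively, with entries proportional to $\exp(jx)$. Each of these entries is at least $\exp(-a|x|)/a$, and we extend both vectors by zero. The inequality $\rho_k(s)\geqq g(x)$ is equivalent to
$$\sum_j(\pi_j^+-\pi_j^-)\,r(s+j)\geqq0.$$

Define $\chi(t)=\sum_{j\leqq t}(\pi_j^--\pi_j^+)$. This function vanishes outside $\{-a,\dots,b-2\}$, and it satisfies $\exp(-a|x|)/a\leqq\chi\leqq1$ on this set. When we sum the above inequality over $s=0,\dots,L-1$, the coefficient of $r(t)$ is $\chi(t-L)-\chi(t)$. Therefore,
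$$\exp(a|x|-Lx)M_k(L)\geqq\sum_t\chi(t)r(t+L)\geqq\sum_t\chi(t)r(t)\geqq\frac{\exp(-2a|x|)}{a}M_k(0).$$
Taking logarithms proves the assertion. $\square$

**Proof of Lem. 4.2.** For $x\neq0$, we have
$$g''(x)=\frac{a^2}{4\sinh^2(ax/2)}-\frac{b^2}{4\sinh^2(bx/2)}\leqq0,$$
because $a\geqq b$ and $\sinh(t)/t$ increases with $|t|$. Thus $g$ is concave.

Let $x_k=g^{-1}(\rho_k)$ and $\sigma=\sum_k\rho_k-m\log(m-1)\geqq0$. The tangent inequality at $x^*$ and the bound $g'\leqq2a$ give
$$\sum_kx_k\geqq mx^*+\frac{\sigma}{2a}.$$
From $g'\geqq1$ and $|g(0)|\leqq\log a$, we get $|x_k|\leqq|\rho_k|+\log a$. By Lem. 3.2(c),
$$\sum_k|x_k|\leqq3\sigma+3m\log(m-1)+m\log a.$$
Together, these estimates yield
$$\sum_kG(x_k)\geqq m(Lx^*-C_0)+\sigma\Big(\frac{L}{2a}-9a\Big).$$
The last term is nonnegative since $L\geqq18a^2$. $\square$

**Proof of Lem. 4.5.** We first select tuples of cells and then choose a random point in each of them.

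Fix an integer $Q\geqq4(K+1)/(K-K_m)$, put $q=Q^2+Q+1$, and write $n=2N+1$. Let $\mathcal C$ be the set of vectors in $\{-N,\dots,N\}^m$ of the form
$$c=(i,j,-i-j)\ \text{ if }m=3,\qquad c=(i,j,-i,-j,\dots,-j)\ \text{ if }m\geqq4,$$
with $j\equiv Qi\pmod q$. For each $k$, there is some $l\neq k$ such that $(c_k,c_l)$ determines $c$.

The only solution of the congruence with $|i|,|j|<Q$ is $i=j=0$, since $|j-Qi|<q$ in that range. Distinct $c,c'\in\mathcal C$ thus satisfy $\|c-c'\|_\infty\geqq Q$. By the form of the vectors, $t=\max(c'-c)$ fulfills
$$\max(c-c')\leqq K_mt,\qquad t\geqq Q/2.\tag{A.1}$$

For $m\geqq4$, let $\omega$ be the uniform distribution on $\mathcal C$. For $m=3$, let $\omega(c)$ be proportional to $\|c\|_\infty$. The latter choice is a discrete version of the hexagonal strategy of Gross and Wagner ([4]) for the Colonel Blotto game. Without the congruence, the sum of $\|c\|_\infty$ over a line $c_k=\nu$ with $|\nu|\leqq N$ equals
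$$|\nu|(|\nu|+1)+2\sum_{j=|\nu|+1}^Nj=N(N+1),$$
which does not depend on $\nu$.

Since $q$ is coprime to $Q$ and $Q+1$, the congruence selects every $q$-th point of such a line. The norm changes by at most one between consecutive points, so the selected points have total weight $N(N+1)/q+O(N)$. For $m\geqq4$, each set $\{c\in\mathcal C\mid c_k=\nu\}$ has $n/q+O(1)$ elements. In both cases, we obtain for large $n$
$$\omega(c)\leqq\frac{C}{n^2},\qquad\omega\{c\mid c_k=\nu\}=\frac{1+O(1/n)}{n},\tag{A.2}$$
uniformly in $k$ and $\nu$, with constants depending only on $Q$.

For all $c\in\mathcal C$ and $k\in[m]$, choose $z_k(c)$ independently and uniformly from the cell $I_{c_k+N}$. For $z=z(c)$ and $z'=z(c')$ with $c\neq c'$, (A.1) and $L\geqq a$ give
$$\max(z-z')+a\leqq L(K_mt+2),\qquad\max(z'-z)-a\geqq L(t-2).$$
By the choice of $Q$, we have $K_mt+2\leqq K(t-2)$ and $t\geqq3$. Hence the points $z(c)$ are distinct and form a well spaced set $Z$ for every outcome. We transfer $\omega$ to $Z$, and (a) follows.

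For (b) and (c), we use Hoeffding's inequality ([6]): a sum of independent random variables with values in the intervals $[0,\omega(c)]$ deviates from its mean by at least $\delta$ with probability at most $2\exp(-2\delta^2/\sum_c\omega(c)^2)$.

The quantity $\omega\{z\mid z_k=s\}$ is such a sum, taken over the vectors $c$ with one prescribed entry $c_k$. By (A.2), its mean is $(1+O(1/n))/(nL)$, and the squared weights add up to at most $2C/n^3$. It deviates from its mean by at least $\eta/(2nL)$ with probability at most $2\exp(-\eta^2n/(4CL^2))$. There are $mnL$ pairs $(k,s)$, so (b) holds with probability tending to one.

Finally, fix the positions $s_k(i)$, an index $k$, and a set $J\subseteq\{0,\dots,n-1\}$. The events $z(c)\in H$ are independent, and each has probability $L^{-m}$. Hence $L^m\omega\{c\mid z(c)\in H,\ c_k+N\in J\}$ has mean $|J|/n+O(1/n)$. It deviates from this mean by at least $\eta/4$ with probability at most
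$$2\exp\Big(-\frac{\eta^2n^2}{8CL^{2m}}\Big).$$
There are only $L^{mn}m2^n$ choices of the positions, $k$, and $J$. With probability tending to one, all these quantities are therefore within $\eta/2$ of $|J|/n$. Taking for $J$ the indices at which the difference in (c) is positive, and then those at which it is negative, proves (c). For large $n$, some outcome satisfies all three properties. $\square$
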